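# Fitting a Gaussian mixture is harder than estimating its density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$ can be estimated to total variation error $\varepsilon$ in time $\mathrm{poly}(d,k,1/\varepsilon)$. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, this is impossible for a learner that must return such a mixture, even if the model is well specified and the learner may use any number of components. Under the randomized exponential time hypothesis, polynomial time does not suffice even for $\varepsilon=0.99$, and $\varepsilon=1/k$ requires time $k^{\Omega(\log k/\log\log k)}$. We nearly match the last bound with an algorithm that returns a mixture in time $\mathrm{poly}(d)(k/\varepsilon)^{O(\log k)}$.

## 1 Introduction

There are two ways to describe data that come from a mixture model. One can estimate their density by any convenient function, or one can fit a mixture, which means finding a distribution of the latent variable that accounts for the data. In empirical Bayes these are called $f$-modeling and $g$-modeling (Efron, 2014). In learning theory they are called improper and proper learning. EM and nonparametric maximum likelihood are of the second kind. Their output can be inspected, and it can serve as a prior for later inference.

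For mixtures of $k$ identity-covariance Gaussians in $\mathbb R^d$, both tasks are statistically easy: $\tilde O(kd/\varepsilon^2)$ samples suffice for total variation error $\varepsilon$ (Ashtiani et al., 2020). Density estimation is now also known to take polynomial time (Diakonikolas and Kane, 2025; Do and Dao, 2026). Whether a mixture can be fitted in polynomial time has remained open. The fitted components need not resemble the true ones, so lower bounds for parameter estimation do not decide the question.

We show that the answer is negative under standard worst-case assumptions. We also determine the quasi-polynomial cost of fitting a mixture to error $1/k$, up to a factor of $\log\log k$ in the exponent.

The obstacle to a hardness proof is that the reduction must give the learner samples from a true mixture. If the means encode solutions of a hard problem, producing these samples seems to require solving it. Our way around this is that a noisy sample depends on the mixing distribution almost entirely through its low-degree moments. We take the means to be zero-knowledge proofs that a formula is satisfiable. Their low-degree moments do not depend on the satisfying assignment, so samples can be produced without one. Yet the same moments force any mixture that fits the samples to have means that are convincing proofs.

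### 1.1 Related work

Suresh et al. (2014) fit spherical mixtures in time exponential in $k$, and He and Cheng (2026) attain the sharp statistical rate in polynomial time for fixed $k$. For growing $k$, the fastest method we know of that returns a mixture is due to Diakonikolas and Kane (2020). It takes time $\mathrm{poly}(d)(k/\varepsilon)^{O(\log^2k)}$ and, like ours, returns more than $k$ components. Diakonikolas and Kane (2025) estimate the density improperly in polynomial time when the means lie in a ball of radius $O(\sqrt{\log k})$. Do and Dao (2026) give polynomial-time density estimation for general location mixtures.

The closest lower bound is that of Tosh and Dasgupta (2018), who show that maximum likelihood estimation for spherical mixtures is NP-hard. Their data sets are adversarial, so their result leaves room for an efficient learner on data drawn from the model. Known lower bounds for data drawn from the model either concern parameter recovery (Regev and Vijayaraghavan, 2017) or use non-spherical components (Diakonikolas et al., 2017; Bruna et al., 2021). Separations between proper and improper learning of Boolean functions go back to Pitt and Valiant (1988).

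Our reduction uses several ideas from cryptography and proof checking. Locally simulatable proofs appear in zero-knowledge PCPs (Kilian et al., 1997; Gur et al., 2025), and Broadbent and Grilo (2020) used them to show that testing consistency of local marginals is hard. The passage from noisy observations to random probes is due to Duc et al. (2014). Our encoding builds on algebraic PCPs (Babai et al., 1991; Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008). It also uses recursive masking, as in Ananth et al. (2018), and product codes over large fields, as in Kalachev and Panteleev (2025). We need the number of simulatable coordinates to be almost linear in the proof length, so we give a complete construction.

### 1.2 Overview of results

Section 3 gives a reduction from satisfiability to fitting a mixture.

Section 4 derives the lower bounds. Fitting to error $1/k$ is NP-hard, and it needs time $k^{\Omega(\log k/\log\log k)}$ under the randomized exponential time hypothesis. Under the same hypothesis, no fixed error $\varepsilon<1$ can be reached in polynomial time.

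Section 5 gives an algorithm that improves the exponent of Diakonikolas and Kane (2020) from $O(\log^2k)$ to $O(\log k)$.

## 2 Setup

For a distribution $\nu$ on $\mathbb R^d$, let $P_\nu$ be the law of $\theta+g$, where $\theta\sim\nu$ and $g\sim\mathcal N(0,I)$ are independent. We call $P_\nu$ a *$k$-mixture* if $\nu$ has at most $k$ atoms. Throughout, $k\ge2$ and logarithms are in base 2.

A *proper learner* is given $d,k,\varepsilon$ and i.i.d. samples from an unknown $k$-mixture $P$. With probability at least $2/3$, it must return a distribution $\nu$ such that
$$\mathrm{TV}(P,P_\nu)\le\varepsilon .$$
We do not limit the support of $\nu$, which may be given as a list of weighted atoms or as a sampling circuit. Our lower bounds therefore cover learners that return exactly $k$ components.

Learners are randomized Turing machines that read their samples to any desired precision. The one-dimensional distributions in our reduction can be sampled to $b$ bits, with error $2^{-b}$, in time polynomial in $b$ and the formula size. We therefore ignore rounding.

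The *randomized exponential time hypothesis* (rETH) implies that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 Reduction from satisfiability

We first encode a formula as a nonnegative polynomial. If the formula is satisfiable, many coordinates of a random zero of this polynomial can be sampled without knowing any zero.

**Lemma 1.** *Fix $\gamma\in(0,1/2]$. From a 3-CNF formula $\varphi$ with $n\ge n_0(\gamma)$ clauses, one can compute in polynomial time a polynomial $\Psi=\sum_{j=1}^M\psi_j$ in $d=\lfloor n^{1+\gamma}\rfloor$ real variables, with $M\le d$, such that the following hold.*

1. *Each $\psi_j$ is nonnegative, has degree at most 4, and involves at most 3 variables. The absolute values of its coefficients sum to at most 9. Each variable appears in at most $n^\gamma$ terms.*
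2. *If $\varphi$ is unsatisfiable, then $\Psi\ge2n^{1-\gamma}$ on $\mathbb R^d$.*
3. *If $\varphi$ is satisfiable, there is a distribution $\mu$ on $\{y\in\{0,1\}^d:\Psi(y)=0\}$ whose marginal on any set $T$ of at most $n^{1-\gamma}$ coordinates is sampled exactly by a polynomial-time algorithm $\mathrm{Sim}(\varphi,T)$.*

*Proof sketch.* We arrange the assignment on a hypercube and replace it by evaluations of random low-degree extensions. The evaluation points are algebraically generic, so small sets of them reveal nothing about the assignment. Generic points require a large field. To keep its size under control, we extend only a small group of the hypercube's directions at a time. The full proof is in Appendices A.1 and A.2. ∎

The hard mixtures will have means $ay$, where $\Psi(y)=0$ and $a\in(0,1]$ is a scale. To read $y$ back from a mean, define
$$y(\theta)_i:=\sin(\theta_i)/\sin(a),$$
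so that $y(ay)=y$ for $y\in\{0,1\}^d$. Let $p:=\mathrm{TV}(\mathcal N(0,1),\mathcal N(a,1))\le a$. Splitting off the common part of these two Gaussians gives distributions $K,K_0,K_1$ with
$$\mathcal N(ab,1)=(1-p)K+pK_b,\qquad b\in\{0,1\}. \tag{1}$$

**Algorithm 1** (deciding $\varphi$ with a proper learner). The parameters are $\gamma,a,k,\varepsilon$ and a positive integer $t\le n^{1-\gamma}$.

1. Compute $\Psi$ and run the learner on $(d,k,\varepsilon)$, stopping it at its time bound.
2. Answer each request for a sample as follows.
   - Put each coordinate in $T$ independently with probability $p$. If $|T|>t$, return $0$.
   - Otherwise draw $y_T\sim\mathrm{Sim}(\varphi,T)$. Independently draw $x_i\sim K_{y_i}$ for $i\in T$ and $x_i\sim K$ for $i\notin T$. Return $x$.
3. Draw $\theta$ from the learner's output $\nu$. Accept if $\Psi(y(\theta))<n^{1-\gamma}$.

By Lemma 1, an unsatisfiable formula is never accepted, and the factor of 2 leaves room for rounding. For the rest of this section, suppose that $\varphi$ is satisfiable. We first show that the learner is run on a legitimate input.

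**Lemma 2.** *There is a mixture $P$ with at most $(ed/t)^t$ components, all with means in $\{ay:y\in\{0,1\}^d,\ \Psi(y)=0\}$, such that $N$ samples from Step 2 are within total variation distance $N(eda/t)^t$ of $N$ i.i.d. samples from $P$.*

*Proof.* By Carathéodory's theorem, some distribution $\mu'$ on at most $\sum_{j\le t}\binom dj\le(ed/t)^t$ points of the support of $\mu$ has the same multilinear moments as $\mu$ up to degree $t$. It therefore has the same marginal on every set of at most $t$ coordinates. Let $P$ be the law of $ay+g$ with $y\sim\mu'$.

By (1), we can sample from $P$ by drawing $T$ as in Step 2, drawing $y\sim\mu'$ independently, and then drawing the $x_i$ as in Step 2. This uses only $y_T$, which has the law of $\mathrm{Sim}(\varphi,T)$ when $|T|\le t$. Finally, $\Pr(|T|>t)\le\binom dtp^t\le(eda/t)^t$. ∎

Next we show that a good fit leads to acceptance.

**Lemma 3.** *Let $P$ be as in Lemma 2, and let $B=\{\theta:\Psi(y(\theta))\ge n^{1-\gamma}\}$. There is an absolute constant $C$ such that every distribution $\nu$ on $\mathbb R^d$ satisfies*
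$$\nu(B)\le Cda^{-4}\,\mathrm{TV}(P,P_\nu), \tag{2}$$
$$\nu(B)\le\mathrm{TV}(P,P_\nu)+Ca^{-8}n^{4\gamma-1}. \tag{3}$$

*Proof.* We build a bounded unbiased estimator of $\Psi(y(\theta))$. For $r\le4$, write $\sin^ru=\sum_{|l|\le r}c_{rl}e^{\mathrm ilu}$, where $\sum_l|c_{rl}|=1$. The real function
$$h_r(x)=\sum_lc_{rl}e^{l^2/2}e^{\mathrm ilx}$$
satisfies $|h_r|\le e^{r^2/2}$ and has mean $\sin^ru$ under $\mathcal N(u,1)$.

In each monomial of $\psi_j$, replace $y_i^r$ by $h_r(x_i)/\sin^ra$, and call the result $S_j(x)$. Since $\sin a\ge a/2$, we have $|S_j|\le C_0a^{-4}$ with $C_0=144e^8$. Let $S=\sum_jS_j$. Under $\mathcal N(\theta,I)$ the coordinates are independent, and each term shares a coordinate with at most $3n^\gamma$ terms. Hence, for every $\theta$,
$$\mathbb E S=\Psi(y(\theta)),\qquad|S|\le C_0da^{-4},\qquad\operatorname{Var}S\le3C_0^2a^{-8}n^{1+2\gamma}.$$

The mean of $S$ is zero under $P$. Since $\Psi\ge0$, its mean under $P_\nu$ is at least $\nu(B)$. The two means differ by at most $2\|S\|_\infty\mathrm{TV}(P,P_\nu)$, which gives (2).

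For (3), let $A=\{S\ge n^{1-\gamma}/2\}$ and $\kappa=12C_0^2a^{-8}n^{4\gamma-1}$. Chebyshev's inequality, applied to each component, gives $P(A)\le\kappa$ and $P_\nu(A)\ge\nu(B)-\kappa$. ∎

## 4 Hardness of fitting a mixture

It remains to choose the scale $a$. Lemma 2 asks for it to be small, and Lemma 3 asks for it to be large.

### 4.1 The small error case

When the learner promises a small error, $a$ can be tiny. The fourth moments, which enforce the constraints, are visible at accuracy about $a^4$. The moments that we cannot simulate appear only at order $a^t$.

**Theorem 4.**

*(a) Unless $\mathsf{NP}=\mathsf{RP}$, no proper learner runs in time $\mathrm{poly}(d,k,1/\varepsilon)$.*

*(b) Under rETH, no proper learner runs in time $k^{\log k/(100\log\log k)}$ for all large $k$, even when $\varepsilon=1/k$ and $d\le\log^3k$.*

*Proof.* For $3\le t\le\sqrt n$, run Algorithm 1 with
$$\gamma=1/2,\qquad a=d^{-t},\qquad k=d^{5t},\qquad\varepsilon=1/k.$$
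The mixture $P$ has at most $d^t\le k$ components. Suppose that the learner draws at most $k^{(t-2)/5}=d^{t^2-2t}$ samples. Then the error in Lemma 2 is at most $d^{t^2-2t}d^td^{-t^2}=d^{-t}$, so the learner succeeds with probability at least $2/3-o(1)$. When it does, (2) gives $\nu(B)\le Cd^{1-t}=o(1)$. Thus satisfiable formulas are accepted with probability at least $2/3-o(1)$.

For (a), let the running time be at most $(dk/\varepsilon)^c\le k^{3c}$ for an integer $c$, and take $t=15c+2$. The sample bound holds, and the reduction runs in time polynomial in $n$.

For (b), take $t=\lfloor\sqrt n/\log n\rfloor$. For large $n$ we have $\sqrt n\le\log k\le7.5\,t\log n$. Hence $d\le\log^3k$ and
$$\frac{\log k}{100\log\log k}\le0.15\,t\le\frac{t-2}5.$$
The sample bound holds again, and the reduction takes time $d^{O(t^2)}=2^{O(n/\log n)}$. ∎

The proof of (a) needs only a bound on the number of samples to establish correctness. So under rETH, a proper learner that uses polynomially many samples needs time $2^{k^{\Omega(1)}}$. Any quasi-polynomial time learner must therefore draw far more data than is statistically necessary.

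### 4.2 The constant error case

For constant error, a single sample must reveal that a mean violates the constraints. This forces $a\ge n^{-O(1)}$ with a fixed exponent, and we now need the full strength of Lemma 1.

**Theorem 5.** *Fix any $\varepsilon<1$. Under rETH, no proper learner achieves error $\varepsilon$ in time $\mathrm{poly}(d,k)$, even when $d\le\log^2k$.*

*Proof.* Suppose that the running time is at most $(dk)^c$ for an integer $c\ge1$. Run Algorithm 1 with
$$\gamma=\frac1{100c},\qquad t=\lfloor n^{1-\gamma}\rfloor,\qquad a=n^{-1/10},\qquad k=\lfloor n^{3\gamma t}\rfloor .$$
For large $n$ we have $ed/t\le3n^{2\gamma}$, so $(ed/t)^t\le k$ and $P$ is a $k$-mixture. Also $d\le\log^2k\le k$. The learner draws at most $k^{2c}$ samples, so the error in Lemma 2 is at most
$$k^{2c+1}a^t\le n^{(3\gamma(2c+1)-1/10)t}\le n^{-t/100}.$$
When the learner succeeds, (3) gives $\nu(B)\le\varepsilon+Cn^{-0.16}$. Satisfiable formulas are therefore accepted with probability at least $\frac23(1-\varepsilon)-o(1)$. A constant number of repetitions decides $\varphi$ in time $k^{O(c)}=2^{O(n^{1-\gamma}\log n)}$. ∎

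In both theorems the means have squared norm at most $a^2d\le\log k$. The improper algorithm of Diakonikolas and Kane (2025) thus estimates the densities of these very mixtures in polynomial time.

### 4.3 Other hypotheses and likelihoods

Letting the learner choose the variances does not help. The proof is in Appendix A.3.

**Corollary 6.** *Theorems 4(a) and 5 also hold for learners that return a weighted list of spherical Gaussians with arbitrary positive variances.*

Theorems 4 and 5 also hold for mixtures of products of Poisson distributions. Lemma 2 needs only that $\mathrm{TV}(\mathrm{Poi}(0),\mathrm{Poi}(a))\le a$. In Lemma 3, take $y(\theta)_i=(1-e^{-\theta_i/4})/(1-e^{-a/4})$. Bounded unbiased estimators of its first four powers come from the identity $\mathbb E(1-r/4)^X=e^{-ru/4}$ for $X\sim\mathrm{Poi}(u)$ and $0\le r\le4$. Only the constant $C_0$ changes.

## 5 A nearly matching algorithm

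We now show that Theorem 4(b) is tight up to the factor $\log\log k$ in the exponent.

**Theorem 7.** *There is a proper learner whose running time and sample size are $\mathrm{poly}(d)(k/\varepsilon)^{O(\log k)}$. It returns $\nu$ as a list of weighted atoms.*

As in Diakonikolas and Kane (2020), we compute a list of candidate means and then fit their weights. Their list comes from a recursion that guesses a few numbers at each step and thereby shrinks a dimension. There are $O(\log k)$ guesses, each needing precision $(\varepsilon/k)^{O(\log k)}$, which leads to the exponent $\log^2k$. We adapt the recursion so that the guesses can stay symbolic. Its outcome then depends on them only through the signs of a few polynomials.

We use the following fact. If $\Gamma=\sum_{l\le k}w_lv_lv_l^\top$ with $w_l>0$, and $\hat\Gamma$ is symmetric with $\|\hat\Gamma-\Gamma\|\le\eta$, then the span $V$ of the top $k$ eigenvectors of $\hat\Gamma$ satisfies
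$$\operatorname{dist}(v_l,V)\le\sqrt{2\eta/w_l}. \tag{4}$$
Indeed, Weyl's inequality gives $u^\top\hat\Gamma u\le\eta$ for every unit vector $u\perp V$, so $w_l\langle u,v_l\rangle^2\le2\eta$.

**Lemma 8.** *Suppose that the means lie in $[-R,R]^d$ with $R\ge1$, and let $w,\rho\in(0,1)$. In time $(dkR/(w\rho))^{O(\log k)}$, one can compute a list that, with probability $0.99$, has a point within $\ell_\infty$ distance $2\rho R$ of every mean of weight at least $w$.*

*Proof.* Let $t=\lfloor\log k\rfloor+1$, $J=36/\rho^2$ and $\delta=(4J)^{-t/2}/4$. Let $v(z)$ be the vector of monomials in $z\in\mathbb R^d$ of degree at most $t$.

*Moments.* Products of Hermite polynomials estimate the entries of $\sum_lw_lv(\theta_l/R)v(\theta_l/R)^\top$ without bias and with variance $(tR)^{O(t)}$. By (4), within the stated time we obtain a rational matrix $U$ with at most $k$ columns and the following property. For each mean $Rz^*$ of weight at least $w$, there is a vector $c^*$ with $\|Uc^*-v(z^*)\|\le\delta$.

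Index the rows of $U$ by exponent vectors $\alpha$, and define
$$M_jc=((Uc)_\alpha)_{|\alpha|\le t-j},\qquad M_{j,i}\,c=((Uc)_{\alpha+e_i})_{|\alpha|\le t-j},$$
the second for $j\ge1$. For $j\ge1$, both are subvectors of $M_{j-1}c$.

*Quadratic forms.* Consider a sequence of guesses $(i_1,x_1),\dots,(i_j,x_j)\in[d]\times\mathbb R$. Set $\Pi_0=0$ and define
$$\begin{aligned}
\Pi_j(c)&=4J\big(\Pi_{j-1}(c)+\|(M_{j,i_j}-x_jM_j)c\|^2\big),\\
Q_j(c)&=\|M_jc\|^2-\Pi_j(c),\\
Q_j^{i,z}(c)&=\|M_{j+1}c\|^2-J\big(\Pi_j(c)+\|(M_{j+1,i}-zM_{j+1})c\|^2\big)\qquad(j<t).
\end{aligned}$$
Write $n_+$ for the number of positive eigenvalues, and let $r_j=n_+(Q_j)$. We need three properties.

(A) *If $z,z'\in[-1,1]$ and $|z-z'|\ge\rho$, then $n_+(Q_j^{i,z})+n_+(Q_j^{i,z'})\le r_j$.*

Let $W,W'$ be subspaces on which the two forms are positive definite. Take $c\in W$ and $c'\in W'$, not both zero. Abbreviate $M=M_{j+1}$ and $M'=M_{j+1,i}$, and let $u=\|Mc\|+\|Mc'\|$. Since $\sqrt{\Pi_j}$ is a seminorm, $\sqrt{\Pi_j(c+c')}<u/\sqrt J$. Also,
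$$(M'-z'M)(c+c')=(z-z')Mc+(M'-zM)c+(M'-z'M)c',$$
so $2\|M_j(c+c')\|\ge\rho\|Mc\|-u/\sqrt J$. Adding the symmetric inequality gives
$$4\|M_j(c+c')\|\ge(\rho-2/\sqrt J)u=4u/\sqrt J .$$
Thus $Q_j(c+c')>0$. So the sum $W+W'$ is direct and $Q_j$ is positive definite on it.

(B) *If $|z-x_{j+1}|\le\rho/12$, then $r_{j+1}\le n_+(Q_j^{i_{j+1},z})$.*

With $i=i_{j+1}$, we have $\|(M'-zM)c\|^2\le2\|(M'-x_{j+1}M)c\|^2+\|Mc\|^2/(2J)$. Hence $Q_j^{i,z}\ge Q_{j+1}/2$.

(C) *If $j\le t$ and $x_l=z^*_{i_l}$ for all $l\le j$, then $r_j\ge1$.*

Each residual $\|(M_{l,i_l}-x_lM_l)c^*\|$ is at most $2\delta$, so $\Pi_j(c^*)\le8\delta^2(4J)^t=1/2$. The constant monomial gives $\|M_jc^*\|^2\ge(1-\delta)^2>1/2$.

*Candidates.* Let $\mathcal Z$ be a $(\rho/12)$-net of $[-1,1]$ of size $O(1/\rho)$. For a sequence of $j<t$ guesses, call $z\in\mathcal Z$ *popular* for $i$ if $n_+(Q_j^{i,z})>r_j/2$. If every coordinate has a popular value, the sequence yields a candidate, formed from the smallest such values.

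We claim that some candidate is within $2\rho$ of $z^*$. Let $z_i\in\mathcal Z$ be nearest to $z_i^*$, and start with the empty sequence. If $z_i$ is popular for every $i$, then (A) puts every popular value within $\rho$ of $z_i$, and the claim holds. Otherwise append $(i,z_i^*)$ for an $i$ where $z_i$ is not popular. By (B), $r_{j+1}\le r_j/2$. Since $r_0\le k<2^t$, property (C) forces this process to stop at some $j<t$.

*Enumeration.* Fix $j<t$ and $i_1,\dots,i_j$. The candidate is determined by $n_+$ of $1+d|\mathcal Z|$ symmetric matrices of size at most $k$, whose entries are quadratic in $x\in\mathbb R^j$. Descartes' rule of signs is exact for real-rooted polynomials. So the candidate is determined by the signs of the coefficients of the characteristic polynomials. These are $O(dk/\rho)$ polynomials in $x$ of degree at most $2k$.

The sign patterns attained on $\mathbb R^j$ by $L$ rational polynomials of degree $D$ can be listed in time $(LD)^{O(j)}$, times a polynomial in the input length (Basu et al., 1996). We do this for all $d^{O(t)}$ choices of indices and return the candidates multiplied by $R$. ∎

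Appendix A.4 completes the proof of Theorem 7 by removing the dependence on $R$, reducing the dimension, and fitting the weights.

## 6 Discussion

For Gaussian location mixtures, finding any mixing distribution that explains the data is superpolynomially harder than estimating the density, under standard assumptions. The gap persists with a correct model, any number of fitted components, and any fixed error below 1. At error $1/k$ and in dimension up to $\mathrm{poly}(k)$, the cost of fitting lies between $k^{\Omega(\log k/\log\log k)}$ (under rETH) and $k^{O(\log k)}$.

Several questions remain. For constant error, our lower bound is only superpolynomial. Our algorithm returns more than $k$ components, and insisting on exactly $k$ may cost more. Finally, the lower bounds need the dimension to grow, and they do not cover hypotheses with arbitrary covariance matrices.

## A Proofs

### A.1 Polynomials on a generic grid

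Fix a constant $m\ge6$, and let $s$ be a power of 2 that is sufficiently large in terms of $m$. Let $H$ be the field with $s$ elements, and let $\mathbb F=H(\alpha)$ be its extension of degree $s^m$. This field can be constructed in time $\mathrm{poly}(s^m)$ (Shoup, 1990).

Fix a set $A$ of $72m$ nonzero elements of $H$, and define
$$L_i=\{h+\lambda\alpha^{s^{i-1}}:h\in H,\ \lambda\in A\},\qquad\Lambda=L_1\times\dots\times L_m .$$
Each $L_i$ has $q=72ms$ elements, and $\Lambda$ is a union of $|A|^m$ cosets of $H^m$.

Let $\mathcal P_\Delta$ be the polynomials in $\mathbb F[\xi_1,\dots,\xi_m]$ of degree at most $\Delta$ in each variable, and let $Z_i=\prod_{h\in H}(\xi_i-h)$. We use two standard facts.

- If $R\in\mathcal P_\Delta$ vanishes on $H^m$, then $R=\sum_iZ_iR_i$ with $R_i\in\mathcal P_\Delta$. To see this, divide by each $Z_i$ in turn. The remainder lies in $\mathcal P_{s-1}$ and vanishes on $H^m$, so it is zero.
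- By the Schwartz–Zippel lemma, a nonzero element of $\mathcal P_{18s}$ vanishes on at most a quarter of $\Lambda$.

The next lemma is the source of zero knowledge. Let $\tau_0=\lfloor s/|A|^m\rfloor^m$.

**Lemma 9.** *Let $T\subseteq\Lambda$ with $|T|<\tau_0$.*

*(a) One can compute in time $\mathrm{poly}(s^m)$ a polynomial $E_T\in\mathcal P_{2s}$ that equals 1 on $H^m$ and 0 on $T$.*

*(b) If $D\in\mathcal P_{15s}$ vanishes on $H^m\cup T$, then $D=\sum_iZ_iD_i'$, where each $D_i'\in\mathcal P_{17s}$ vanishes on $T$.*

*Proof.* (a) Consider a coset $v+H^m\subseteq\Lambda$ with $v_i=\lambda_i\alpha^{s^{i-1}}$. By counting dimensions, there is a nonzero polynomial $R_v$ with coefficients in $H$, of degree less than $\lfloor s/|A|^m\rfloor$ in each variable, that vanishes on $(T-v)\cap H^m$.

For $h\in H^m$, the polynomial $R_v(h_1-\lambda_1\xi_1,\dots,h_m-\lambda_m\xi_m)$ is nonzero, has coefficients in $H$, and has degree less than $s$ in each variable. Substituting $\xi_i=\alpha^{s^{i-1}}$ sends its monomials to distinct powers $\alpha^j$ with $j<s^m$. These are linearly independent over $H$, so $R_v(h-v)\ne0$.

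Thus $R(\xi)=\prod_vR_v(\xi-v)$ lies in $\mathcal P_s$, vanishes on $T$, and has no zero in $H^m$. Multiply it by the element of $\mathcal P_{s-1}$ that interpolates $1/R$ on $H^m$.

(b) Write $D=\sum_iZ_iD_i$ and $1-E_T=\sum_iZ_iE_i$, with $D_i\in\mathcal P_{15s}$ and $E_i\in\mathcal P_{2s}$. Then
$$D=DE_T+D(1-E_T)=\sum_iZ_i\,(D_iE_T+DE_i).\qquad∎$$

We also need a version of the axis-parallel line test.

**Lemma 10.** *Let $f:\Lambda\to\mathbb F$ and $\Delta\le17s$. Let $\delta$ be the sum, over the $m$ directions, of the fraction of axis-parallel lines on which $f$ is not a polynomial of degree at most $\Delta$. If $5^mq\delta\le1/4$, then $f$ differs from some element of $\mathcal P_\Delta$ on at most a $5^m\delta$ fraction of $\Lambda$.*

*Proof.* We induct on the dimension $j\le m$, keeping $q$ and $\Delta$ fixed. For $j=1$, the hypothesis forces $\delta=0$.

For $j>1$, call the slice $\xi_j=u$ good if its own value of $\delta$ is at most $2\delta$. At least half of the slices are good. By induction, on a good slice $f$ differs from a polynomial $g_u$ on at most a fraction $\eta=2\cdot5^{j-1}\delta$.

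Let $g\in\mathcal P_\Delta$ interpolate $g_u$ on $\Delta+1$ good slices. On at least a $1-\delta-q\eta\ge3/4$ fraction of the lines in direction $j$, the function $f$ has degree at most $\Delta$ and agrees with every $g_u$. On those lines $f=g$. By Schwartz–Zippel, $g$ equals $g_u$ on every good slice.

Now consider a line in direction $j$ on which $f$ has degree at most $\Delta$ but is not identical to $g$. The two agree in at most $\Delta\le q/4$ points, so they disagree in at least half of the good slices. Such lines form at most a $2\eta$ fraction. The distance from $f$ to $g$ is therefore at most $\delta+2\eta\le5^j\delta$. ∎

### A.2 Proof of the encoding lemma

Let $s$ be the smallest power of 2 with $s^{m^2}\ge4n$. The constant $m$ will be chosen at the end.

A *system* over a group $G=\mathbb F_2^\ell$ has unknown *tables* $u_c:G\to\mathbb F$ and *equations* of the form
$$\Phi\big(x;\,u_{c_1}(x+g_1),\dots,u_{c_r}(x+g_r)\big)=0\quad\text{for all }x\in G .$$
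Here the $g_i\in G$ are fixed, and $\Phi(x;\cdot)$ is a polynomial of degree at most 4 whose coefficients are given functions of $x$. An equation *fails* if it is false at some $x$. We track four parameters.

- The *size* is the number of tables plus the number of equations.
- The *width* is at most $b$ if each equation has at most $b$ arguments and each table occurs as an argument at most $b$ times.
- The system is *$\sigma$-sound* if, when $\varphi$ is unsatisfiable, at least $\sigma$ equations fail under every choice of tables.
- It is *$\tau$-private* if, when $\varphi$ is satisfiable, there is a distribution on solutions such that any set of fewer than $\tau$ whole tables can be sampled from $\varphi$ in polynomial time, with exactly the right joint law.

**The initial system.** Let $2^\ell=s^{m^2}$. By repeating literals and clauses, make $\varphi$ have $2^{\ell-2}$ clauses of four literals each. Index the literal occurrences by $G=\mathbb F_2^\ell$, so that the clauses are the cosets of a subgroup $G_0$ of order 4. Let $\beta(x)\in\{0,1\}$ be the value of the variable that satisfies occurrence $x$. The first equation is
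$$\prod_{g\in G_0}\big(u_0(x+g)-\beta(x+g)\big)=0 .$$

Let $\pi$ be a permutation of $G$ that cycles through the occurrences of each variable. By Beneš routing (Beneš, 1965), one can efficiently write $\pi=\pi_1\circ\dots\circ\pi_{2\ell-1}$. Here $\pi_j(x)=x+\chi_j(x)g_j$ for a basis vector $g_j$ and a function $\chi_j:G\to\{0,1\}$. Add the equations
$$u_j(x)=(1-\chi_j(x))\,u_{j-1}(x)+\chi_j(x)\,u_{j-1}(x+g_j),\qquad1\le j\le2\ell-1,$$
where $u_{2\ell-1}$ denotes $u_0$. These can be satisfied exactly when $u_0=u_0\circ\pi$.

A satisfying assignment gives a solution. Conversely, a solution gives each variable a single value in $\mathbb F$, and every clause has an occurrence with value $\beta(x)$. Replacing values outside $\{0,1\}$ by 0 then satisfies $\varphi$. So the system is 1-sound and, vacuously, 1-private. It has size at most $4\ell$ and width at most 7.

**Lemma 11.** *Consider a $\sigma$-sound, $\tau$-private system over $G'\times H^m$ of width $b\le s^{3/2}$. It can be transformed in polynomial time into a system over $G'$ that is $\sigma s^{m-5}$-sound and $\tau s^{m-2}$-private. The new width is at most $b+mq$, and the size grows by a factor of at most $s^{m+1}$.*

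*Proof.* Write shifts as $g=(g',g'')\in G'\times H^m$. For each equation $e$ and each $x\in G'$, extend the coefficients of $\Phi_e$ from $H^m$ to polynomials in $\mathcal P_{s-1}$. Given polynomials $U_{c,x}\in\mathcal P_{3s}$, define
$$R_{e,x}(\xi)=\Phi_e\big(x,\xi;\,U_{c_1,x+g_1'}(\xi+g_1''),\dots,U_{c_r,x+g_r'}(\xi+g_r'')\big)\in\mathcal P_{13s}.$$
The tables $u_c(x,\cdot)=U_{c,x}|_{H^m}$ satisfy $e$ if and only if, for every $x$, there are $W_{e,i,x}\in\mathcal P_{17s}$ with
$$R_{e,x}=\sum_{i=1}^mZ_iW_{e,i,x}. \tag{5}$$

*The new system.* For each $\xi\in\Lambda$, introduce the tables $x\mapsto U_{c,x}(\xi)$ and $x\mapsto W_{e,i,x}(\xi)$. The $q^m$ tables with the same $c$, or the same $(e,i)$, form a *block*. There are two kinds of equations.

- For each block and each axis-parallel line of $\Lambda$, at most $q$ linear equations say that the values on the line have degree at most $3s$ (for $U$) or $17s$ (for $W$).
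- For each $e$ and $\xi\in\Lambda$, one equation says that (5) holds at $\xi$. This is well defined because $\Lambda+H^m=\Lambda$.

The size grows by a factor $O(m^2q^m)\le s^{m+1}$. A new equation has at most $\max(q,b+m)$ arguments, and a new table occurs at most $b+mq$ times.

*Soundness.* Suppose that $\varphi$ is unsatisfiable and that $F$ new equations fail. Call a block bad if at least $s^{m-3}$ of its lines have a failing equation. Call an old equation bad if it uses a bad block, or if at least $s^{m-3}$ of its pointwise equations fail. At most $bF/s^{m-3}$ old equations are bad.

For a block that is not bad, Lemma 10 applies at every $x$ with $\delta\le s^{-2}$. It gives a polynomial of the required degree within distance $5^ms^{-2}$. Define the old tables from these polynomials, using zero for bad blocks.

If $e$ is not bad, the decoded polynomials satisfy (5) on all but a fraction $(b+m)5^ms^{-2}+s^{-3}<1/2$ of $\Lambda$. Both sides lie in $\mathcal P_{18s}$, so (5) holds identically and $e$ is satisfied. Hence $\sigma\le bF/s^{m-3}$, which gives $F\ge\sigma s^{m-5}$.

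*Privacy.* Suppose that $\varphi$ is satisfiable. Define the new distribution on solutions in three stages. Draw an old solution $u$. Then draw each $U_{c,x}$ uniformly from the extensions of $u_c(x,\cdot)$ in $\mathcal P_{3s}$. Finally, draw each tuple $(W_{e,i,x})_i$ uniformly from the solutions of (5) in $\mathcal P_{17s}$. The draws within each stage are independent.

Consider a request for fewer than $\tau s^{m-2}$ new tables. Let $T_e$ be the set of points at which some $W_{e,i}$ is requested. Let $T_c$ consist of the points at which $U_c$ is requested, together with $T_e+g''$ for each occurrence of $c$ in an equation $e$ with shift $(g',g'')$. Call $c$ *exposed* if $|T_c|\ge\tau_0$. Since
$$\sum_c|T_c|<b\,\tau s^{m-2}\le\tau\tau_0,$$
fewer than $\tau$ old tables are exposed.

The simulator obtains the exposed tables from the old simulator and sets all other old tables to zero. It then draws uniform extensions $\tilde U_{c,x}$ and forms the corresponding $\tilde R_{e,x}$.

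Suppose that $c$ is not exposed, and let $U^0\in\mathcal P_{s-1}$ interpolate $u_c(x,\cdot)$. Adding $U^0E_{T_c}$ is a bijection from extensions of zero to extensions of $u_c(x,\cdot)$, and it preserves the values on $T_c$. So we can couple $\tilde U$ with $U$ so that they agree entirely for exposed $c$ and agree on $T_c$ for the others. It remains to simulate $W$.

- If $|T_e|\ge\tau_0$, every table in $e$ is exposed. Then $\tilde R_{e,x}=R_{e,x}$, and the simulator draws a uniform solution of (5).
- If $|T_e|<\tau_0$, the simulator draws a uniform solution of (5) with left side $(1-E_{T_e})\tilde R_{e,x}$. This polynomial lies in $\mathcal P_{15s}$, vanishes on $H^m$, and agrees with $R_{e,x}$ on $T_e$. By Lemma 9(b), the true and simulated solution sets differ by a translation that vanishes on $T_e$. So the values on $T_e$ have the same law.

These draws are independent over $(e,x)$, as in the true distribution. Each is a uniform draw from an explicit affine space in characteristic 2, so it can be made exactly in polynomial time. ∎

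*Proof of Lemma 1.* Identify the initial group with $(H^m)^m$ and apply Lemma 11 a total of $m$ times. The width stays at most $7+m^2q\le s^{3/2}$. The final group is trivial, so each table is a single field element of $s^m\log s$ bits. The final system has size at most $4\ell s^{m^2+m}$, and it is $s^{m^2-5m}$-sound and $s^{m^2-2m}$-private.

Check each equation by its own NAND circuit of size $s^{O(m)}$, where the implied constant is absolute. Introduce a real variable for each bit of each table and for each gate. Let $\Psi$ be the sum of the following terms:

- $(y_i-1+y_jy_l)^2$ for each gate $i$ with inputs $j,l$;
- $(y_i-1)^2$ for each output gate $i$;
- $(y_i^2-y_i)^2$ for each variable $i$.

There are at most $s^{m^2+O(m)}$ variables and terms, and each variable appears in $s^{O(m)}$ terms.

If $\varphi$ is satisfiable, a random solution together with its gate values is a Boolean zero of $\Psi$. Each of its coordinates is an efficiently computable function of at most $s^{3/2}$ tables. So any $s^{m^2-O(m)}$ coordinates can be simulated.

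If $\varphi$ is unsatisfiable, take any real $y$ and round it to the nearest Boolean vector $\bar y$. The circuit of each failing equation has a gate or output term that is at least 1 at $\bar y$. If all variables of that term are within $1/10$ of $\bar y$, the term is at least $0.69^2$ at $y$. Otherwise one of its variables has $(y_i^2-y_i)^2\ge1/400$. Each variable is charged $s^{O(m)}$ times, so $\Psi(y)\ge s^{m^2-O(m)}$.

Finally, $4n\le s^{m^2}\le2^{m^2+2}n$, so $s^{O(m)}=n^{O(1/m)}$. Take $m$ to be a large enough multiple of $1/\gamma$, and pad with unused variables, set to zero under $\mu$, until there are $d$. ∎

### A.3 Proof of Corollary 6

We turn a polynomial-time learner of this kind with error $\varepsilon$ into a proper learner with error $\varepsilon+2\eta$, for any $\eta\in(0,1/2]$, at a further cost polynomial in $1/\eta$.

Append $D$ independent standard Gaussian coordinates to each sample and run the learner. Let it return $L$ components. Call a component *thin* if its variance satisfies $\sigma^2\le1-\eta/\sqrt d$. On the appended coordinates, the Bhattacharyya coefficient between a thin component and the target is at most
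$$\Big(\frac{2\sigma}{1+\sigma^2}\Big)^{D/2}\le e^{-D\eta^2/(16d)} .$$
Since $L\le\mathrm{poly}(d+D,k,1/\varepsilon)$, some $D=O(d\eta^{-2}\log(dk/(\varepsilon\eta)))$ makes this at most $\eta/L$.

The overlap $\int\min(P,Q)$ is subadditive in $Q$ and is at most the Bhattacharyya coefficient. So the components that are not thin, with their weights, overlap the target by at least $1-\varepsilon-\eta$.

Now discard the appended coordinates, which cannot decrease the overlap, and replace each variance by $\max(\sigma^2,1)$. By Pinsker's inequality, this moves each component that is not thin by at most $\eta$ in total variation. The result has error at most $\varepsilon+2\eta$. It equals $P_\nu$, where $\nu$ is the corresponding mixture of the distributions $\mathcal N(\theta,(\max(\sigma^2,1)-1)I)$. ∎

### A.4 Proof of Theorem 7

Let $\eta=\varepsilon^2/100$, and call a mean *heavy* if its weight is at least $\eta/k$. We first find a list with a point within Euclidean distance $\eta$ of each heavy mean. Each random step below fails with probability at most $0.01$.

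**Bounding the means.** Let $\Delta$ be a large constant multiple of $dk/\varepsilon$. Then all noise coordinates in our quasi-polynomially many samples are smaller than $\Delta$ in absolute value. Partition $\mathbb R^d$ by a randomly shifted grid of cubes with side $R=200dk\Delta$. With probability $0.99$, no mean is within $\Delta$ of a face, so each sample lies in the cube of its mean.

Subtract from each sample the lowest corner of its cube. The results coincide with samples from a $k$-mixture with means in $[0,R]^d$. A list for that mixture gives a list for the original one after adding back each of the at most $k$ observed corners.

**Reducing the dimension.** Apply (4) to $\mathbb E[xx^\top]-I=\sum_lw_l\theta_l\theta_l^\top$. In time $\mathrm{poly}(dk/\varepsilon)$, this gives a subspace of dimension at most $k$ within $\eta/2$ of each heavy mean. Fresh samples projected onto it form a $k$-mixture in dimension at most $k$. Bound its means again, now with $R=\mathrm{poly}(k/\varepsilon)$, and apply Lemma 8 with $w=\eta/k$ and $\rho=\eta/(4R\sqrt k)$. The resulting list has size $L=(k/\varepsilon)^{O(\log k)}$.

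**Fitting the weights.** Let $f_1,\dots,f_L$ be the Gaussian densities centered at the list. Some mixture $P'$ of them has $\mathrm{TV}(P,P')\le2\eta$. For $\lambda$ in the simplex, let
$$q_\lambda=\sum_l\big((1-\eta)\lambda_l+\eta/L\big)f_l .$$
Each ratio $f_l/q_\lambda$ is at most $L/\eta$ and is $(L/\eta)^2$-Lipschitz in $\lambda$ for the $\ell_1$ norm. So $\mathrm{poly}(L/\eta)$ fresh samples estimate the means of all these ratios to within $\eta$, uniformly in $\lambda$.

The empirical log-likelihood is concave and $(L/\eta)^2$-smooth in $\lambda$. Hence $\mathrm{poly}(L/\eta)$ Frank–Wolfe steps find $q=q_\lambda$ at which the derivative toward every vertex is at most $\eta$. This gives $\hat{\mathbb E}[f_l/q]\le(1+\eta)/(1-\eta)$, and so $\mathbb E_P[f_l/q]\le1+4\eta$, for all $l$.

Let $g=\min(P,P')$, identifying distributions with their densities. Then $\int g\ge1-2\eta$ and $\int g^2/q\le\int PP'/q\le1+4\eta$. By Cauchy–Schwarz,
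$$\|g-q\|_1^2\le\int\frac{(g-q)^2}q=\int\frac{g^2}q-2\int g+1\le8\eta .$$
Therefore $\|P-q\|_1\le2\eta+\sqrt{8\eta}\le\varepsilon$, and we return the mixing distribution of $q$. ∎
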